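# Deep Forest with Size-Limited Trees Agnostically Learns Bounded Ensembles of Shallow Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep forest stacks layers that contain both greedy forests and completely random forests, and each layer receives the previous predictions as extra features. Guarantees for greedy forests usually require a structural assumption such as additivity. We show that a deep cascade needs none. We study a cascade with one forest of each kind per layer, in which the trees have limited size and the greedy trees may always split on the new features. For every distribution on $\mathbb R^d\times[0,1]$, its expected risk comes within $\varepsilon$ of the best combination of depth-$k$ trees with total weight $W$. With $M$ trees per forest, $(M(2dkW/\varepsilon)^k)^{O(1)}$ samples and layers suffice. A random forest of any width needs $2^{\Omega(d)}$ samples for the same squared-error guarantee, already when $k=2$ and $W=1$. The main tool is a distribution-free inequality for CART: a best-first tree with $t$ leaves fits its sample as well as any prediction supplied to it as a feature, up to $O(t^{-c})$. Our exponents are absolute but far from practical.

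## 1 Introduction

A random forest [1] averages trees grown by the CART rule [4]. The deep forest of Zhou and Feng [2] arranges forests in layers and appends the predictions of each layer to the input of the next, an operation called prediction concatenation (PreConc). The basic theoretical question is what this depth achieves that more trees in a single layer cannot.

Lyu, He and Zhou [3] study this question for two layers of CART forests, with an additive regression function and uniform inputs. They identify a *priority* phenomenon: when the first layer is consistent, the second layer begins by splitting on the new feature. Their comparison of depth and width concerns how fast a finite forest approaches its infinite version, in a setting where one layer is already consistent. They leave open finite-sample guarantees, weaker distributional assumptions, and the role of the completely random forests in the original design.

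We address these three problems together. The main obstacle is that a layer does not add a correction to the previous prediction. It builds new trees from scratch and may lose what earlier layers learned. We prove that this loss is polynomially small, however inaccurate the previous prediction is. We also prove that a completely random forest is correlated with the residual whenever a shallow ensemble would do better. The greedy forest of the next layer converts this correlation into progress, and the progress accumulates.

**Contributions.** For responses in $[0,1]$ and the cascade of Algorithm 1, we prove the following.

- A CART tree retains a concatenated prediction up to a polynomially small error, on every data set (Proposition 1).
- For fixed $k$, polynomially many samples and layers suffice to compete with every bounded-weight ensemble of depth-$k$ trees, under every distribution (Theorem 3). All layers use the same sample. Universal consistency follows, as does polynomial sample complexity for Lipschitz models with interactions of fixed order (Corollary 4).
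- The guarantee fails for a single layer of any width. It also fails, at the same tuning, if either kind of forest is removed (Theorem 5).

**Organization.** Section 2 reviews related work. Sections 3 and 4 define the setting and the algorithm. Section 5 gives two properties of PreConc, Section 6 the main theorem, and Section 7 the lower bounds. Section 8 concludes. Full proofs are in the appendix.

## 2 Related work

CART forests are known to be consistent under additivity [5, 6], sufficient impurity decrease [7], or submodularity [8]. For additive models with arbitrary inputs, Klusowski and Tian [6] obtain a rate of order $1/\log n$. Single honest trees suffer from the curse of dimensionality in such models [10]. Tan, Klusowski and Balasubramanian [9] show that greedy forests need exponentially many samples for sparse functions without the merged-staircase property. Purely random forests can be consistent without structural assumptions [11], but do not adapt to sparsity [9]. Blum et al. [12] combine random and greedy splits within a tree to find pure interactions. Oracle inequalities for arbitrary input distributions hold for globally optimized trees [13].

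For deep forest, Arnould et al. [14] analyze a two-layer network of centered trees on chessboard distributions. Lyu et al. [15] separate depth from width in expressiveness, which does not show that training finds the efficient representation.

Reusing a predictor as an input also underlies boosting with branching programs [16] and multicalibration [17, 19, 20]. The closest argument to ours is that of Kearns, Roth and Ryu [18], who study chains of learners that pass on their predictions. We borrow their outline: the loss telescopes, small progress forces consecutive predictors to be close, and near-orthogonality of the residual gives an oracle inequality. Their learners solve least-squares problems exactly, which supplies the required orthogonality. We must derive substitutes for greedy and random trees, neither of which is fitted to residuals. Our comparison class can be learned more efficiently by boosting with exhaustive search over trees. What is new is that the deep forest procedure learns it.

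## 3 Setting and notations

**Setting.** The training set consists of $n\ge3$ independent copies of $(\boldsymbol x,y)\in\mathbb R^d\times[0,1]$. Their distribution is arbitrary. Let $f(\boldsymbol x)=\mathbb E[y\mid\boldsymbol x]$ and
$$R(h)=\mathbb E_{\boldsymbol x}\big[(h(\boldsymbol x)-f(\boldsymbol x))^2\big].$$
The expectation in $\mathbb ER(h)$ is over the training set and the randomness of the algorithm. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ are positive and absolute.

**Ensembles.** For an integer $k\ge1$ and a real $W\ge1$, let $\mathcal F_{k,W}$ be the set of finite sums $\sum_jw_jT_j$ with $\sum_j|w_j|\le W$. Here each $T_j:\mathbb R^d\to[-1,1]$ is an axis-aligned decision tree of depth at most $k$. We do not assume that $f\in\mathcal F_{k,W}$.

**Samples and cells.** We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the $L^2$ inner product and norm of the uniform measure on the training set. The uniform measure on the subsample of one tree is $\nu$, with the corresponding subscript. The mean of $y$ over the subsample points in a cell $C$ is $\mu(C)$. A split that sends a fraction $q$ of these points to $C'$ and the rest to $C''$ has CART gain
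$$q(1-q)\big(\mu(C')-\mu(C'')\big)^2 .$$

## 4 Deep forest

### 4.1 Original deep forest

Each layer in [2] contains two Breiman forests and two completely random forests, with fully grown trees. Their cross-validated predictions are concatenated with the raw features. The number of layers is chosen by validation.

### 4.2 The cascade analyzed here

We keep one forest of each kind per layer, limit the size of the trees, and fix the number of layers in advance. As in [3], predictions are concatenated in-sample and the new features are always candidates for greedy splits.

Every tree uses its own uniform subsample of $a$ points, drawn without replacement. It splits an input $\boldsymbol z\in\mathbb R^{d+2}$ by tests $z^{(j)}\le s$ and predicts $\mu(C)$ in each leaf $C$.

**Greedy tree.** When a node is created, its candidate coordinates are the two new features and $m_{\rm try}$ uniformly drawn raw features. A split is admissible if both sides contain subsample points. Let $G(C)$ be the largest gain of an admissible candidate split, or $0$ if there is none. Ties between coordinates are broken by a random ordering. The tree repeatedly makes the best split in a leaf maximizing $\nu(C)G(C)$. It stops at $t$ leaves, or when no admissible split remains. This is standard best-first CART.

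**Completely random tree.** The tree is grown in $K$ rounds. In each round, every cell independently draws a uniform coordinate $j\in\{1,\dots,d+2\}$ and a uniform subsample point $\boldsymbol z_i$ in the cell. It is then cut by the test $z^{(j)}\le z_i^{(j)}$. If one side would contain no subsample point, the cell is left unchanged.

**Algorithm 1.**

1. Set $h_0=g_0=0$.
2. For $\ell=1,\dots,L$:
   - form the features $\boldsymbol z=[\boldsymbol x,h_{\ell-1}(\boldsymbol x),g_{\ell-1}(\boldsymbol x)]$;
   - let $h_\ell$ be the average of $M$ independently randomized greedy trees fitted to $(\boldsymbol z,y)$;
   - let $g_\ell$ be the average of $M$ independently randomized completely random trees fitted to $(\boldsymbol z,y)$.
3. Output $h_L$.

## 5 Properties of prediction concatenation

In this section the subsample is fixed and arbitrary. The new features $h$ and $g$ are arbitrary functions with values in $[0,1]$.

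**Proposition 1 (Greedy trees retain the new feature).** *For every $t\ge2$ and every draw of the candidate coordinates, the greedy tree $T$ satisfies*
$$\|y-T\|_\nu^2+\frac1{96}\Big(\|T-h\|_\nu^2+\langle y-h,\,g-h\rangle_\nu^2\Big)\le\|y-h\|_\nu^2+c_1t^{-c_2}.\tag{1}$$

*Proof sketch.* Along the path of a random point, the cell means form a martingale. Steps that are large compared with the remaining spread make that spread contract geometrically. Steps that are small compared with it are paid for by the tree's improvement over $h$. This yields a stopping time at which the available gain is small, and small gain implies (1). □

**Remark 1.** Proposition 1 is a finite-sample counterpart of the priority property in [3]. The tree need not split on $h$ first, and $h$ need not be accurate. The polynomial error term matters because the progress we can guarantee in one layer is only $d^{-O(k)}$.

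**Proposition 2 (Completely random trees detect suboptimality).** *Let $T$ be a completely random tree with $K=k+2$. For all $F\in\mathcal F_{k,W}$ and $\rho\in(0,1)$,*
$$\|y-h\|_\nu^2-\|y-F\|_\nu^2\le\rho+\Big(\frac{2dkW}{\rho}\Big)^{c_3k}\,\mathbb E_T\langle y-h,\,T-h\rangle_\nu^2 .\tag{2}$$

*Proof sketch.* If the second moment is small, a change of measure shows that the inner product is small for every tree of depth $K$ with fitted leaf means. Two splits can isolate a thin slice of values of $h$. Within a slice, fitting $y$ is nearly the same as fitting $y-h$. Summing over slices shows that $y-h$ is almost orthogonal to $h$ and to every depth-$k$ tree. □

**Remark 2.** The inner product in (2) may have either sign, so $g_\ell$ need not be a good predictor. Inequality (1) rewards its square.

## 6 Depth gives a distribution-free oracle inequality

**Theorem 3 (Oracle inequality).** *Let $(\boldsymbol x,y)$ have any distribution on $\mathbb R^d\times[0,1]$. Let $k,M,W\ge1$ and $\varepsilon\in(0,1)$, and put*
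$$B=\big(M\,(2dkW/\varepsilon)^k\big)^{c_4}.$$
*Run Algorithm 1 with $K=k+2$, any $m_{\rm try}$, and*
$$L\ge B,\qquad t\ge B,\qquad t^2\ln n\le a\le n,\qquad Lt^3\ln n\le n.\tag{3}$$
*Then*
$$\mathbb ER(h_L)\le\inf_{F\in\mathcal F_{k,W}}R(F)+\varepsilon .$$

*Proof sketch.* Summing (1) over layers gives a layer at which $h_\ell$ is close to $h_{\ell-1}$ and $g_\ell-h_\ell$ is nearly orthogonal to the residual. By (2), $h_{\ell-1}$ is then competitive on the training set. By (1), the remaining layers lose little. A uniform bound over cascades transfers the result to the population. □

We call $L=t=\lceil n^{1/24}\rceil$ with $\sqrt n\le a\le n$ the *reference tuning*. It does not depend on $W$, $\varepsilon$ or the distribution.

**Corollary 4.** *Use the reference tuning and $K=k+2$. For every distribution on $\mathbb R^d\times[0,1]$ and every $n$ above an absolute constant, the following hold.*

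1. *Simultaneously for all $W\ge1$,*
$$\mathbb ER(h_L)\le\inf_{F\in\mathcal F_{k,W}}R(F)+2dkW\,(Mn^{-c_5})^{1/k}.$$
2. *If $k=d$ and $M$ is fixed, then $\mathbb ER(h_L)\to0$ as $n\to\infty$.*
3. *Suppose that $\boldsymbol x\in[0,1]^d$ and that $f$ is a sum of $s$ terms. Suppose each term depends on at most $k$ coordinates, is bounded by $1$ in absolute value, and is $1$-Lipschitz for the maximum norm. Then $\mathbb ER(h_L)\le\varepsilon$ for every $\varepsilon\in(0,1)$ with $n\ge M^{c_6}(2dks/\varepsilon)^{c_6k^2}$.*

**Remark 3.** For fixed $k$, choosing $n=B^{O(1)}$ makes the training time polynomial in $d$, $W$, $M$ and $1/\varepsilon$. A running-time exponent linear in $k$ is to be expected: $\mathcal F_{k,1}$ contains the parities of $k$ bits, which have statistical-query complexity $d^{\Omega(k)}$ for fixed $k$ [21]. Our bound worsens with $M$, because averaging can dilute the fluctuations used in (2). It is informative for widths up to a small power of $n$.

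## 7 Each ingredient is needed

**Theorem 5 (Lower bounds).** *In parts 1 and 2, let $d\ge3$, let $\boldsymbol x$ be uniform on $\{0,1\}^d$, and let $y=x^{(1)}\oplus x^{(2)}$.*

1. *(No depth; cf. [9].) For all $M$, $a$, $t$ and $m_{\rm try}$, the random forest $h_1$ satisfies*
$$\mathbb ER(h_1)\ge\frac14\Big(1-\frac{2\log_2n}{d-1}\Big)_+^2 .$$
2. *(No greedy forests.) Replace the greedy forests by completely random forests with $K$ rounds. Then, for all $n$, $a$, $L$ and $M$,*
$$\mathbb ER(h_L)\ge\frac14\Big(1-\frac{4K}{d+2}\Big)_+^2 .$$
3. *(No completely random forests.) Let $d=3$. Let $x^{(1)},x^{(2)}$ be uniform bits and $x^{(3)}$ be uniform on $[0,1]$, all independent, and let $y=\frac12x^{(3)}+\frac12(x^{(1)}\oplus x^{(2)})$. Set every $g_\ell$ to $0$, fix $M$, and use $m_{\rm try}=3$ with the reference tuning. Then $\liminf_{n\to\infty}\mathbb ER(h_L)\ge1/16$.*

*Proof sketch.* In parts 1 and 2, a typical path never tests an informative coordinate. In part 3, a split on $x^{(3)}$ always beats the splits on the two bits. □

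**Remark 4.** Both targets lie in the $L^2$ closure of $\mathcal F_{2,1}$. Algorithm 1 with $K=4$ therefore learns them to risk $\varepsilon$ from $(dM/\varepsilon)^{O(1)}$ samples. On the first target, a random forest of any width has risk at least $1/16$ whenever $n\le2^{(d-1)/4}$. Part 1 is essentially due to [9], and we include a short version of their coupling argument.

## 8 Conclusion

A sufficiently deep cascade of size-limited greedy and completely random trees competes with all bounded-weight ensembles of shallow trees. For fixed tree depth and bounded responses, it needs polynomially many samples under every distribution. A single random forest has no such guarantee at any width. The proof also explains the use of two kinds of forest: random trees expose structure that greedy splitting misses, and greedy trees preserve what has been found.

The result has clear limits. It uses polynomially many layers, while practical cascades use few, and its exponents are very large. Unbounded noise, fully grown trees and infinite width are not covered. Determining the smallest sufficient depth remains open.

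## Appendix: Proofs

### A.1 Four lemmas

Write $\mathbb E_C$ and $\mathrm{Cov}_C$ for moments under $\nu$ conditioned on $C$. The first lemma reads gains as covariances and integrates over thresholds, as in [6].

**Lemma 6.** *Let $C$ be a node of a greedy tree, with $\mu=\mu(C)$ and $G=G(C)$. For $z\in\{h,g\}$, $s\in\mathbb R$ and $J>0$,*
$$|\mathrm{Cov}_C(y,\mathbb 1\{z>s\})|\le\tfrac12\sqrt G,\qquad|\mathrm{Cov}_C(y,z)|\le\tfrac12\sqrt G,\tag{4}$$
$$\mathbb E_C\big[(y-\mu)^2-(y-h)^2+\tfrac12(h-\mu)^2\big]\le2JG+e^{-J}.\tag{5}$$

*Proof.* Let $A$ be $\{z>s\}$ or $\{z<s\}$, and let $p=\nu(A\mid C)$. If $0<p<1$, then $A$ defines an admissible candidate split with gain $\mathrm{Cov}_C(y,\mathbb 1_A)^2/(p(1-p))$. Hence, for every $p$,
$$\mathrm{Cov}_C(y,\mathbb 1_A)^2\le p(1-p)G.$$
This gives the first bound in (4). Integrating over $s\in[0,1]$ gives the second.

Now put $A_u^\pm=\{\pm(h-\mu)>u\}$. The left side of (5) equals
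$$\mathbb E_C\big[2(y-\mu)(h-\mu)-\tfrac12(h-\mu)^2\big]=\sum_\pm\int_0^1\Big(\pm2\,\mathrm{Cov}_C(y,\mathbb 1_{A_u^\pm})-u\,\nu(A_u^\pm\mid C)\Big)du .$$
Each integrand is at most $1/2$. It is also at most $\sup_{p\ge0}(2\sqrt{Gp}-up)=G/u$. Use the first bound for $u\le e^{-J}$ and the second for $u>e^{-J}$. □

For the next lemma, take a greedy tree in which every split has positive gain. Let $C_0\supset\dots\supset C_\zeta$ be the path of a $\nu$-random point, and write $\mathbb E_i=\mathbb E_{C_i}$. Define
$$\mu_i=\mu(C_i),\qquad U=\mu_\zeta,\qquad G_i=G(C_i),\qquad b_i=\mathbb E_i|U-\mu_i|.$$
Then $(\mu_i)$ is a martingale. For $i<\zeta$,
$$0<G_i=\mathbb E_i(\mu_{i+1}-\mu_i)^2\le\mathbb E_i|\mu_{i+1}-\mu_i|\le b_i\le1.$$
Let $q_i\le1/2$ be the fraction of $C_i$ in its smaller child. Call step $i<\zeta$ *quiet* if $\sqrt{G_i}\le b_i/2$, and *loud* otherwise. Define
$$\alpha_i=\sum_{j<i,\ j\text{ loud}}\sqrt{q_j},\qquad\beta_i=\sum_{j<i,\ j\text{ quiet}}\sqrt{q_j},\qquad b^*=\max_{i\text{ quiet}}b_i,$$
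with $\max\emptyset=0$.

**Lemma 7.** *Let $c_0=10^{-5}$. For every stopping time $\tau\le\zeta$,*
$$\mathbb E\sum_{i\text{ quiet}}\sqrt{q_i}\,G_i\le128\,\mathbb E(b^*)^2,\qquad\mathbb E\big[\sqrt{b_\tau}\,e^{c_0\alpha_\tau}\big]\le2.\tag{6}$$

*Proof.* We construct a supermartingale, in the spirit of Burkholder's method [22]. For $\lambda>0$, let $\varphi_\lambda(u)=u^2/(2\lambda)$ if $|u|\le\lambda$, and $\varphi_\lambda(u)=|u|-\lambda/2$ otherwise. Set
$$V_i(\lambda)=\min_{w\in\mathbb R}\big\{2\,\mathbb E_i|U-w|-\varphi_\lambda(\mu_i-w)\big\}.$$
Since $\varphi_\lambda(u)\le|u|$, the expression in braces is at least $\mathbb E_i|U-w|$, which is at least $\max\{|\mu_i-w|,b_i/2\}$. At $w=\mu_i$ it equals $2b_i$. Thus
$$b_i/2\le V_i(\lambda)\le2b_i,$$
and a minimizer $w$ satisfies $|\mu_i-w|\le2b_i$. Also, $V_i$ is continuous because $|\partial_\lambda\varphi_\lambda|\le1/2$.

Fix $i<\zeta$ and use the minimizer $w$ of time $i$ also at time $i+1$. With $u=\mu_i-w$ and $D=\mu_{i+1}-\mu_i$,
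$$V_i(\lambda)-\mathbb E_iV_{i+1}(\lambda)\ge\mathbb E_i\big[\varphi_\lambda(u+D)-\varphi_\lambda(u)-\varphi_\lambda'(u)D\big].$$
The bracket is nonnegative by convexity, so $V_i(\lambda)$ is a supermartingale for every $\lambda$.

Suppose $\lambda\ge4b_i$. Then $\varphi_\lambda''=1/\lambda$ within distance $\lambda/2$ of $u$, so the bracket is at least $|D|\min\{|D|,\lambda/2\}/(2\lambda)$. On the smaller child, $|D|=\sqrt{G_i(1-q_i)/q_i}$. There we have $|D|\ge\sqrt{G_i}$ and $q_i|D|\ge\sqrt{q_iG_i/2}$. Hence
$$V_i(\lambda)-\mathbb E_iV_{i+1}(\lambda)\ge\frac{\sqrt{q_i}\,\min\{G_i,b_i^2\}}{3\lambda}\qquad\text{if }\lambda\ge4b_i.\tag{7}$$

*First inequality.* Fix $\lambda\in\{2^j:j\in\mathbb Z\}$ and consider the quiet steps with $\lambda/8<b_i\le\lambda/4$. At the first such step, $V_i(\lambda)\le\lambda/2$. This bounds the expected total decrease of the nonnegative supermartingale from then on. By (7), these steps contribute at most $\frac32\lambda^2\Pr(b^*>\lambda/8)$. Sum over $\lambda$, using $\sum_{\lambda<8b^*}\lambda^2\le\frac43(8b^*)^2$.

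*Second inequality.* Let
$$\Gamma_i=\inf_{\lambda>0}\Big\{\sqrt\lambda+128\,V_i(\lambda)/\sqrt\lambda\Big\}.$$
The bounds on $V_i$ give $16\sqrt{b_i}\le\Gamma_i\le32\sqrt{b_i}$. For $i<\zeta$, they also show that the infimum is attained at some $\lambda\in[4b_i,1024b_i]$. Using this $\lambda$ at time $i+1$ gives $\mathbb E_i\Gamma_{i+1}\le\Gamma_i$. At a loud step, (7) gives more:
$$\Gamma_i-\mathbb E_i\Gamma_{i+1}\ge\frac{128\sqrt{q_i}\,b_i^2}{12\,(1024b_i)^{3/2}}=\frac{\sqrt{q_ib_i}}{3072}\ge c_0\sqrt{q_i}\,\Gamma_i .$$
Therefore $\Gamma_ie^{c_0\alpha_i}$ is a supermartingale. Optional stopping and $\Gamma_0\le32$ finish the proof. □

For the third lemma, put $r=y-h$. For a set $C$ of subsample points and a partition $\Pi$ of the subsample, define
$$\psi(C)=\int_Cr\,(\mu(C)-h)\,d\nu,\qquad\psi(\emptyset)=0,\qquad X(\Pi)=\sum_{C\in\Pi}\psi(C).$$
For the partition of a completely random tree $T$, this sum is the random variable $X=\langle y-h,T-h\rangle_\nu$.

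**Lemma 8.** *Let $\Pi$ be induced by any decision tree of depth at most $K$ on the $d+2$ features. For every $\eta\in(0,1)$,*
$$|X(\Pi)|\le8K\eta+\big(2(d+2)/\eta\big)^{K/2}\sqrt{\mathbb EX^2}.$$

*Proof.* Call the given tree the target. View the target and the random tree as complete binary trees of depth $K$, allowing empty cells.

We define another law $Q$ for the random tree, together with a matching of its nodes to those of the target. The roots are matched. Suppose a nonempty cell $C$ is matched to a node with test $z^{(j)}\le s$. Let $A\subseteq C$ be the set of points passing this test. Under $Q$, the cell uses coordinate $j$ and draws its threshold point as follows.

- If $|A|\ge\eta|C|$, draw uniformly among $\lceil\eta|C|\rceil$ points of $A$ with the largest $j$-th coordinates. Match the children in order.
- Otherwise, draw uniformly among $\lceil\eta|C|\rceil$ points of $C$ with the largest $j$-th coordinates. Match the children crosswise.

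In both cases, at most $2\eta|C|$ points are routed differently from the target. The likelihood ratio of the choice, relative to the true law, is at most $(d+2)/\eta$.

It follows that the symmetric differences of matched leaves have total mass at most $4K\eta$. Adding a set of mass $m$ to a cell changes $\mu(C)\int_Cr\,d\nu$ by at most $2m$, because $|r|\le1$ and $y\in[0,1]$. The remaining part of $X$ is $-\langle r,h\rangle_\nu$, which does not depend on the partition. Thus
$$|X-X(\Pi)|\le8K\eta\qquad Q\text{-almost surely}.\tag{8}$$

Next we use a telescoping decomposition, as in the performance-difference lemma [23]. Let $\Phi_j(C)$ be the expected sum of $\psi$ over the leaves of a completely random tree grown for $j$ rounds in $C$, under the true law. For a node $v$ of depth $i<K$, with cell $C$ and children $C',C''$, put
$$D_v=\Phi_{K-i-1}(C')+\Phi_{K-i-1}(C'')-\Phi_{K-i}(C).$$
For every realization, $X=\mathbb EX+\sum_vD_v$. Under the true law, the $D_v$ are martingale differences in breadth-first order. Therefore $\mathbb EX^2=(\mathbb EX)^2+\sum_v\mathbb ED_v^2$.

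Each $D_v$ depends only on the at most $K$ choices made at $v$ and its ancestors. Hence $\mathbb E_QD_v^2\le((d+2)/\eta)^K\,\mathbb ED_v^2$. Cauchy–Schwarz over the $2^K$ terms of the decomposition gives
$$\mathbb E_QX^2\le\big(2(d+2)/\eta\big)^K\,\mathbb EX^2 .$$
Combine this with (8). □

**Lemma 9.** *Suppose $d\le n$ and $2^K\le t\le n$.*

1. *Fix $n$ points in $\mathbb R^{d+2}$ and $w\in[-1,1]^n$. Let $\mathcal T$ be the class of $[0,1]$-valued trees with at most $t$ leaves. For a random subsample of size $a$,*
$$\mathbb E\sup_{T\in\mathcal T}|\langle w,T\rangle_\nu-\langle w,T\rangle_n|=O\big(\sqrt{t\ln n/a}\big).$$
2. *With $(\boldsymbol x,y)$ an independent test point, the output of Algorithm 1 satisfies*
$$\mathbb E(y-h_L(\boldsymbol x))^2-\mathbb E\|y-h_L\|_n^2\le O\big(Mt\sqrt{L\ln n/n}\big).$$

*Proof.* (1) By convexity in the leaf values, it suffices to consider $\{0,1\}$-valued trees. On the $n$ points they give at most $(2t(d+2)(n+1))^t$ vectors. Apply Hoeffding's inequality for sampling without replacement [24] and a union bound.

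(2) Consider all cascades of the given size, with arbitrary splits and arbitrary leaf values in $[0,1]$. Fix $n$ inputs. The *routing* of a tree records its shape and the leaf reached by each input.

Given the routings in one layer, a new feature at each input is a fixed linear function of at most $Mt$ leaf values. By Sauer's lemma for halfspaces, thresholding this feature gives at most $(n+1)^{Mt+1}$ subsets of the inputs. Each split in the next layer therefore has at most $t(d+2)(n+1)^{Mt+1}$ possible effects. There are at most $2LMt$ splits, so there are $\exp(O(LM^2t^2\ln n))$ joint routings.

The vector of values of $h_L$ lies in the convex hull of the vectors obtained by labelling the leaves of a last-layer tree with $0$ and $1$. The number of these vectors obeys a bound of the same form. Massart's lemma bounds the Rademacher complexity by $O(Mt\sqrt{L\ln n/n})$. Contraction for the $2$-Lipschitz squared loss and symmetrization complete the proof [25, Chapter 26]. □

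### A.2 Proof of Proposition 1

All norms in this proof refer to $\nu$. Put
$$H=\tfrac18\ln t,\qquad J=H/393216.$$
We may assume $J\ge1$, since bounded values of $t$ are covered by enlarging $c_1$.

Stop the best-first procedure at the first moment when every leaf has $\nu(C)G(C)<1/t$. Each earlier split reduces the squared error by at least $1/t$. The initial error is at most $1/4$, so there are at most $t/4$ such splits. Hence $T$ refines the stopped tree.

We apply the path notation of Lemma 7 to the stopped tree. Its prediction is $U$. Define
$$\xi=2|h-U|+\sqrt{G_\zeta},\qquad\mathcal E=\|y-U\|^2-\|y-h\|^2 .$$

**Step 1: small gain at a stopping time is enough.** Let $\tau\le\zeta$ be a stopping time, and put
$$\Delta=\|U-\mu_\tau\|^2=\|y-\mu_\tau\|^2-\|y-U\|^2.$$
Averaging (5) over the cells $C_\tau$ gives
$$\mathcal E+\Delta+\tfrac12\|h-\mu_\tau\|^2\le2J\,\mathbb EG_\tau+e^{-J}.$$

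Suppose the subtree rooted at a cell $C_\tau$ has $j\ge1$ splits. It then contributes at least $j/t$ to $\Delta$. Its $j+1$ leaves contribute at most $2j/t$ to $\mathbb EG_\zeta$. A cell $C_\tau$ that is itself a leaf contributes equally to $\mathbb EG_\zeta$ and $\mathbb EG_\tau$. Thus $\mathbb EG_\zeta\le\mathbb EG_\tau+2\Delta$, and
$$\mathbb E\xi^2\le8\|h-U\|^2+2\,\mathbb EG_\zeta\le16\|h-\mu_\tau\|^2+20\Delta+2\,\mathbb EG_\tau .$$
Combining the last two displays,
$$\mathcal E+\tfrac1{32}\mathbb E\xi^2\le3J\,\mathbb EG_\tau+e^{-J}.\tag{9}$$

**Step 2: $\xi$ controls the quiet steps.** In the cell $C_i$, let $S=2\cdot\mathbb 1\{h>\mu_i\}-1$. Pointwise,
$$|U-\mu_i|\le(U-\mu_i)S+2|h-U|.$$
By (4) in $C_i$, we have $|\mathbb E_i(y-\mu_i)S|\le\sqrt{G_i}$. By (4) in each leaf below $C_i$, we have $|\mathbb E_i(y-U)S|\le\mathbb E_i\sqrt{G_\zeta}$. Therefore
$$b_i\le\sqrt{G_i}+\mathbb E_i\xi .$$
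At a quiet step this gives $b_i\le2\,\mathbb E_i\xi$. Doob's $L^2$ inequality yields $\mathbb E(b^*)^2\le16\,\mathbb E\xi^2$. By (6),
$$\mathbb E\sum_{i\text{ quiet}}\sqrt{q_i}\,G_i\le2048\,\mathbb E\xi^2.\tag{10}$$

**Step 3: choice of the stopping time.** Let $\Theta$ be uniform on $[0,H]$ and independent of the point. Let $\tau$ be the first $i$ such that $i=\zeta$, or $\alpha_i\ge H$, or $\beta_{i+1}>\Theta$. The value $\beta_{i+1}$ is determined by $C_i$, so $\tau$ is a stopping time for each value of $\Theta$. Hence (9) also holds after averaging over $\Theta$. We split $\mathbb EG_\tau$ into three parts.

- *The event $\tau<\zeta$, $\alpha_\tau\ge H$.* Here $G_\tau\le\sqrt{b_\tau}$. By (6), the contribution is at most $2e^{-c_0H}$.

- *The event $\tau<\zeta$, $\alpha_\tau<H$.* Here $\beta_\tau\le\Theta<\beta_{\tau+1}$. Given the path, a quiet step $i$ has this property with probability at most $\sqrt{q_i}/H$, and a loud step never has it. By (10), the contribution is at most $2048\,\mathbb E\xi^2/H$.

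- *The event $\tau=\zeta$.* Here $G_\tau\le\sqrt{G_\tau}\le(t\,\nu(C_\tau))^{-1/2}$. Since $\sqrt q+\sqrt{1-q}\le e^{\sqrt q}$, the process $\nu(C_i)^{-1/2}e^{-\alpha_i-\beta_i}$ is a supermartingale starting at $1$. We always have $\alpha_\tau\le H+1$ and $\beta_\tau\le H$. The contribution is therefore at most $t^{-1/2}e^{2H+1}=e\,t^{-1/4}$.

Our choice of $J$ gives $3J\cdot2048/H=1/64$. Substituting into (9),
$$\mathcal E+\tfrac1{64}\mathbb E\xi^2\le3J\big(2e^{-c_0H}+e\,t^{-1/4}\big)+e^{-J}\le c_1t^{-c_2}\tag{11}$$
for suitable absolute constants, with $c_2\le1/2$.

**Step 4: return to $T$.** Apply (4) to $g$ and to $h$ in each leaf of the stopped tree. Since $|g-h|\le1$,
$$|\langle y-h,g-h\rangle|\le|\langle y-U,g-h\rangle|+\mathbb E|U-h|\le\mathbb E\xi .$$
Also $\|T-h\|^2\le2\|T-U\|^2+\frac12\mathbb E\xi^2$. Hence
$$\|T-h\|^2+\langle y-h,g-h\rangle^2\le96\big(\|T-U\|^2+\tfrac1{64}\mathbb E\xi^2\big).$$
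Because $T$ refines the stopped tree, $\|y-T\|^2=\|y-U\|^2-\|T-U\|^2$. Now (11) gives (1). □

### A.3 Proof of Proposition 2

Set
$$\kappa=\frac13\Big(\frac\rho{6W}\Big)^2,\qquad N=\lceil1/\kappa\rceil,\qquad\eta=\frac\kappa{16NK},\qquad\theta=\Big(\frac\kappa{2N}\Big)^2\Big(\frac\eta{2(d+2)}\Big)^K .$$
Then $1/\theta\le(2dkW/\rho)^{c_3k}$ for an absolute $c_3$. If $\mathbb EX^2>\theta$, then (2) holds because its left side is at most $1$.

Assume now that $\mathbb EX^2\le\theta$. By Lemma 8, $|X(\Pi)|\le\kappa/N$ for every tree partition $\Pi$ of depth at most $K$.

Let $A_0$ be the whole subsample, and let $A_i=\{h>i/N\}$ for $1\le i\le N$. The slices are $I_i=A_{i-1}\setminus A_i$. Fix a $[-1,1]$-valued tree $T'$ of depth at most $k$. Let $\Pi^*$ be the common refinement of its leaves and the slices.

For $1\le i\le N$, define two partitions:

- $\Pi_i$ consists of $A_{i-1}$ and its complement.
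- $\Pi_i'$ is obtained from $\Pi_i$ by dividing $A_{i-1}$ into $A_i$ and the cells of $\Pi^*$ inside $I_i$.

Both are tree partitions of depth at most $k+2=K$. Since $X$ is additive over cells and $A_N=\emptyset$,
$$X(\Pi^*)=\sum_{i=1}^NX(\Pi_i')-\sum_{i=2}^NX(\Pi_i).$$
Hence $|X(\Pi^*)|\le2\kappa$.

Let $P$ be conditional expectation given $\Pi^*$ under $\nu$. We have $|Ph-h|\le1/N\le\kappa$, so
$$X(\Pi^*)=\langle r,Py-h\rangle_\nu=\|Pr\|_\nu^2+\langle r,Ph-h\rangle_\nu\ge\|Pr\|_\nu^2-\kappa .$$
Thus $\|Pr\|_\nu\le\sqrt{3\kappa}$. It follows that
$$|\langle r,T'\rangle_\nu|\le\sqrt{3\kappa},\qquad|\langle r,h\rangle_\nu|\le\sqrt{3\kappa}+\kappa\le2\sqrt{3\kappa}.$$
This holds for every such $T'$. For $F\in\mathcal F_{k,W}$ we conclude that
$$\|y-h\|_\nu^2-\|y-F\|_\nu^2\le2\langle r,F-h\rangle_\nu\le2(W+2)\sqrt{3\kappa}\le\rho .\qquad\square$$

### A.4 Proof of Theorem 3 and Corollary 4

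**Theorem 3.** Take $c_4\ge3$. Then (3) implies $d\le n$ and $2^K\le t\le n$. The two bounds of Lemma 9 are $O(t^{-1/2})$ and $O(Mt^{-1/2})$, respectively.

Fix $F\in\mathcal F_{k,W}$ and condition on the training set. Define
$$e_\ell=\mathbb E\|y-h_\ell\|_n^2,\qquad u_\ell=\mathbb E\|h_\ell-h_{\ell-1}\|_n^2,\qquad v_\ell=\mathbb E\langle y-h_\ell,\,g_\ell-h_\ell\rangle_n^2,$$
$$Z_\ell=\langle y-h_{\ell-1},\,g_\ell-h_{\ell-1}\rangle_n .$$
Let $\delta$ be a sufficiently large absolute multiple of $t^{-c_2}$.

*Greedy forests.* Condition also on the first $\ell-1$ layers, so that the features of layer $\ell$ are fixed. Take expectations in (1) for one greedy tree $T$ of that layer.

Both $T$ and $T^2$ belong to $\mathcal T$. Lemma 9(1) therefore lets us replace the squared $\nu$-norms by squared $n$-norms at a cost of $O(t^{-1/2})$. For the squared inner product, which does not involve $T$, Jensen's inequality makes the same replacement at no cost. By convexity, the resulting bound holds for the average of the $M$ trees. Thus
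$$u_\ell+v_{\ell-1}\le96\,(e_{\ell-1}-e_\ell+\delta).\tag{12}$$
In particular, $e_\ell\le e_{\ell-1}+\delta$.

*Completely random forests.* Under the same conditioning, $Z_\ell$ is the average of $M$ independent copies of
$$X_n=\langle y-h_{\ell-1},\,T-h_{\ell-1}\rangle_n,$$
where $T$ is a completely random tree. Hence $\mathbb EX_n^2\le M\,\mathbb EZ_\ell^2$.

The subsample version $X$ and $X_n$ both lie in $[-1,1]$. Lemma 9(1) gives $\mathbb EX^2\le\mathbb EX_n^2+\delta$. Take expectations in (2) with $\rho=\varepsilon/4$, and put $D=(8dkW/\varepsilon)^{c_3k}$. We obtain
$$e_{\ell-1}-\|y-F\|_n^2\le\varepsilon/4+D\,(M\,\mathbb EZ_\ell^2+\delta).\tag{13}$$

*Summing over layers.* For $y,g\in[0,1]$, the map $h\mapsto(y-h)(g-h)$ is $2$-Lipschitz on $[0,1]$. Therefore $\mathbb EZ_\ell^2\le2v_\ell+8u_\ell$.

Let $L_0=\lceil3072\,DM/\varepsilon\rceil$. For $c_4$ large enough, $L\ge L_0+1$. By (12),
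$$\sum_{\ell=L-L_0}^{L-1}\mathbb EZ_\ell^2\le8\sum_{\ell=L-L_0}^{L}(u_\ell+v_{\ell-1})\le768\,(1+2L_0\delta).$$
So some $\ell\in\{L-L_0,\dots,L-1\}$ has $\mathbb EZ_\ell^2\le768(1/L_0+2\delta)$. For this $\ell$ we also have $e_L\le e_{\ell-1}+2L_0\delta$. By (13),
$$e_L-\|y-F\|_n^2\le\frac\varepsilon4+\frac\varepsilon4+(1537\,DM+2L_0)\,\delta .$$
The quantities $DM$, $L_0$ and $1/\varepsilon$ are bounded by absolute powers of $M(2dkW/\varepsilon)^k\ge2$. Since $t\ge B$, the last term is at most $\varepsilon/4$ when $c_4$ is large enough.

*Generalization.* Average over the training set and apply Lemma 9(2). Its error $O(Mt^{-1/2})$ is also at most $\varepsilon/4$ for large $c_4$. Hence
$$\mathbb E(y-h_L(\boldsymbol x))^2\le\mathbb E(y-F(\boldsymbol x))^2+\varepsilon .$$
Subtract $\mathbb E(y-f(\boldsymbol x))^2$ from both sides and take the infimum over $F$. □

**Corollary 4.** (1) Take $c_5=1/(24c_4)$ and $\varepsilon=2dkW(Mn^{-c_5})^{1/k}$. If $\varepsilon\ge1$, the claim is trivial. Otherwise $B=n^{1/24}$, and (3) holds for all $n$ above an absolute constant.

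(2) The indicator of an orthant $\prod_j(-\infty,s_j]$ is a tree of depth $d$. The span of these indicators contains the indicators of all half-open boxes. It is therefore dense in $L^2$ of every Borel probability measure on $\mathbb R^d$. In part 1, let $n\to\infty$ and then $W\to\infty$.

(3) Approximate each term by a function that is constant on a grid of mesh $1/m$ in its own coordinates, with $m=\lceil s\sqrt{2/\varepsilon}\rceil$. The sum $F$ satisfies $R(F)\le(s/m)^2\le\varepsilon/2$. The indicator of a grid cell is a signed sum of at most $2^k$ orthant indicators in at most $k$ coordinates. Thus we may take $F\in\mathcal F_{k,W}$ with $W=s(2m)^k$. Apply part 1. □

### A.5 Proof of Theorem 5

For parts 1 and 2, let $\chi=2f-1$. By Cauchy–Schwarz, every predictor $h$ satisfies
$$\sqrt{R(h)}\ge\tfrac12-\mathbb E_{\boldsymbol x}[h\chi].$$
Consider a tree $T$ of the output forest. The function $\chi$ has mean zero on any leaf defined only by $x^{(3)},\dots,x^{(d)}$. Let $p$ be the probability that the path of an independent test point uses any other feature. Then
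$$\mathbb E[T\chi]=\mathbb E[(T-\tfrac12)\chi]\le p/2.$$
Averaging over trees and applying Jensen's inequality gives $\mathbb ER\ge\frac14(1-p)_+^2$.

**Part 1.** In the first layer the new features are constant and offer no split. Attach the candidate sets and tie-breaking orders to node addresses in advance. Remove the limit on the number of leaves, which can only increase $p$.

Suppose that the first test of coordinate $1$ or $2$ on the path is a test of coordinate $1$. Grow a second tree with the same data and randomness, but with coordinate $2$ deleted from every candidate set. Deleting a losing candidate changes no choice. So the path in the second tree also tests coordinate $1$.

The data columns $1,3,\dots,d$ are independent and uniform, and they are jointly independent of the labels. In the second tree, each of these $d-1$ coordinates is therefore equally likely to appear on the path. A leaf of depth $j$ is reached with probability $2^{-j}$. Hence the mean path length equals the entropy of the leaf reached, which is at most $\log_2n$.

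Coordinate $1$ thus appears in the second tree's path with probability at most $\log_2n/(d-1)$. Exchanging coordinates $1$ and $2$ gives $p\le2\log_2n/(d-1)$.

**Part 2.** A path involves $K$ draws of a coordinate. Each draw selects $x^{(1)}$, $x^{(2)}$ or a new feature with probability $4/(d+2)$. Hence $p\le4K/(d+2)$.

**Part 3.** Every function of $x^{(3)}$ alone has risk at least $1/16$. It suffices to show that, with probability tending to one, no tree splits on either bit.

Order the splits of the cascade as they are made, and suppose that none so far has used a bit. Then all cells and new features depend only on $x^{(3)}$. Their breakpoints are among the fewer than $LMt$ thresholds used on that coordinate. Each side of a candidate split is therefore a disjoint union of $O(LMt)$ sets of the form
$$\{x^{(1)}=b,\ x^{(2)}=b',\ x^{(3)}\in I\},\qquad I\text{ an interval}.$$

Each of the $LM$ subsamples is an i.i.d. sample of size $a$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $x^{(3)}+2x^{(1)}+4x^{(2)}$ and take a union bound. With probability tending to one, every subsample estimates the mass of every displayed set within $a^{-1/2}\ln n$. The same bound holds for the integral of $y$ over the set, because intersecting the set with $\{y>s\}$ gives a set of the same form.

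Let $v_1,v_2$ be the masses of the two sides of a split, and let $u_1,u_2$ be the integrals of $y$ over them. The gain multiplied by the mass of the cell is
$$\frac{u_1^2}{v_1}+\frac{u_2^2}{v_2}-\frac{(u_1+u_2)^2}{v_1+v_2}.$$
With $0/0=0$, the map $(u,v)\mapsto u^2/v$ is Lipschitz on $\{0\le u\le v\}$. On the event above, the empirical and population weighted gains of all candidate splits therefore differ by
$$O\big(LMt\,a^{-1/2}\ln n\big)=o(t^{-3}),$$
where we used the reference tuning and the fact that $M$ is fixed.

A split on either bit has population gain zero. On the other hand, some current leaf has population mass $\lambda\ge1/t$. Splitting it at the median of $x^{(3)}$ separates the means of $x^{(3)}$ by at least $\lambda/2$, and those of $y$ by at least $\lambda/4$. This split has weighted gain at least $\lambda^3/64\ge1/(64t^3)$.

For large $n$, the next split therefore does not use a bit. Induction over all splits completes the proof. □
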